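\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HL}{\mathcal{H}_{\mathrm{Loc}}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}

\title{Deep Least Squares under Covariate Shift:\\ Error Control without Tail Conditions on the Density Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for deep neural regression under covariate shift rest on tail conditions for the density ratio, and their rates deteriorate as the tail becomes heavier. We show that these conditions can be dropped when the noise is independent of the covariates and the densities are locally smooth. We study unweighted least squares over all ReLU networks with rational weights, penalized by description length, and prove that every minimizer converges locally, in each small cell of the covariate space. After bagging with perturbed responses, the local rate is optimal. One estimator, which uses no target data and does not know the smoothness, therefore attains the minimax risk of each source--target pair over H\"older classes up to logarithmic factors, however heavy the tail of the ratio. If Gaussian covariates have their variance inflated by $\tau^2$ and the regression function is a $\beta$-smooth function of $d_0$ unknown directions, the optimal rate is $n^{-\min\{\tau^{-2},\,2\beta/(2\beta+d_0)\}}$. The bagged estimator always attains it, and a single network attains it when $\tau^2\ge 2+d_0/\beta$.
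\end{abstract}

\section{Introduction}

Under covariate shift, a predictor is trained on one covariate distribution and used on another, while the law of the response given the covariate stays fixed. Let $X^s$ and $X^t$ be the source and target covariates, with densities $p$ and $q$ on $\R^d$, and let $r_0=q/p$. Deep networks are usually fitted to the source data by unweighted least squares. We ask when this is justified, and when the loss must be corrected by $r_0$.

Xu, Yu and Huang \cite{xyh} showed that no correction is needed if $r_0(X^s)$ is sub-exponential. They extended this to ratios that grow polynomially or exponentially in $x$, under matching tail conditions on $X^s$, and singled out the tail of $r_0$ as the deciding feature. Their argument truncates the ratio and uses nothing about the estimator beyond its range and its source risk. Analyses of reweighted networks with unbounded ratios also work through moments of $r_0$, and recover the classical exponent as the number of finite moments tends to infinity \cite{feng,kengne,wang}.

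Heavy tails occur in the simplest examples. If $X^s\sim N(0,I_d)$ and $X^t\sim N(0,\tau^2I_d)$ with $\tau>1$, none of the transfer results of \cite{xyh} applies, and the ratio has infinite variance once $\tau^2\ge2$. Truncation turns a source rate $n^{-\alpha}$ into the target rate $n^{-\alpha/\tau^2}$. We will see that the correct rate is $n^{-\min(\alpha,\tau^{-2})}$.

To do better, one must know where the estimator makes its errors. This is understood for local averaging methods \cite{kpotufe,pathak,zam}. The recent minimax theory in \cite{zam} uses nearest neighbours, for smoothness at most one and under a local mass condition that excludes Gaussian covariates. For least squares, the closest result is due to Schmidt-Hieber and Zamolodtchikov \cite{shz}, who obtain local rates over the Lipschitz functions on an interval. Imaizumi \cite{imaizumi} obtains uniform rates for networks by replacing least squares with adversarial training on preprocessed responses. We know of no local rate for least squares over an unstructured class of deep networks.

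The obstacle is overfitting. A network can be repaired on a small region at small cost, so a minimizer cannot fit the data there much worse than the truth does. But the size of a network does not split into contributions from separate regions. Weights paid for elsewhere might be reused to fit the noise exactly where the target has its mass, and global entropy bounds do not exclude this. For constrained kernel least squares, suboptimality under shift does occur \cite{ma}.

This paper makes two contributions. First, we prove local rates for every minimizer of the size-penalized least squares criterion, and optimal local rates for a bagged version. Second, we deduce target risk bounds with no condition on the tail of $r_0$, together with a matching lower bound for estimators that know $p$ and $q$. The upper bounds adapt to an unknown low-dimensional index structure. Compared with \cite{xyh}, we assume more about the noise and the source density, and we penalize the network size instead of fixing an architecture.

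The proof studies the optimal value of the training criterion as a function of the data. The global risk bound shows that this value hardly depends on the data in a typical cell. A small network can exchange any given cell with a typical one, so the value hardly depends on the data in \emph{any} cell. Finally, the fitted function is a derivative of the optimal value, which converts small fluctuations into small errors. The use of approximate symmetry to spread influence is inspired by \cite{bks}. The passage from fluctuations of an optimal value to properties of the optimizer is familiar from disordered systems \cite{aw,chatterjee}.

Section \ref{sec:pre} introduces the setting. Section \ref{sec:local} gives the local error bounds, Section \ref{sec:shift} the target risk bounds, and Section \ref{sec:gauss} the Gaussian example. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

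\section{Preliminaries}\label{sec:pre}

Throughout, $n$ is the source sample size and $T=\lceil\log n\rceil^2$.

\subsection{Local H\"older class}

\begin{definition}
A function on $\R^k$ belongs to $\HL^\beta(\R^k)$ if there are constants $c,m$ such that its H\"older norm of order $\beta$ on $[-u,u]^k$ is at most $cu^m$ for all $u\ge1$.
\end{definition}

Up to the value of $m$, this is the class of \cite{xyh} with polynomial divergence.

\subsection{Neural networks}

A network is a finite directed acyclic graph with $d$ input units and a constant unit. Every other unit has at least one incoming edge and computes either $\sum_jw_jv_j$ or $\relu(\sum_jw_jv_j)$ from the values $v_j$ of its predecessors. The weights are nonzero rational numbers. Depth, width and connectivity are unrestricted. The \emph{size} of a network $f$ is the number of bits in its weights,
\[
|f|=\sum_{\text{weights }k/l}\lceil\log_2(|k|+l)\rceil ,
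\]
with each fraction in lowest terms and $l\ge1$. Sizes add when networks are composed. Counting graphs and weights shows that there are at most $\{C(s+1)\}^{2s}$ networks of size $s$, where $C$ depends on $d$. When a network is used as a predictor, $f(x)$ denotes the value of its last unit clipped to $[-T,T]$.

\subsection{Covariate shift}

Let $P$ and $Q$ be the laws of $X^s$ and $X^t$. We observe independent pairs $(X_i,Y_i)$, $i\le n$, with $X_i\sim P$ and $Y_i=f_0(X_i)+\varepsilon_i$. The target risk of an estimator $\hat f$ is $\mathcal R^t(\hat f)=\E\int(\hat f-f_0)^2dQ$.

\begin{assumption}\label{ass}
There are $\beta>0$ and a $d_0\times d$ matrix $U$ with orthonormal rows, $1\le d_0\le d$, such that:
\begin{enumerate}[label=(\roman*)]
\item $f_0(x)=g_0(Ux)$ for a bounded function $g_0\in\HL^\beta(\R^{d_0})$;
\item $\|X^s\|_\infty$ is sub-exponential, and $\log p(x)=\psi(Ux)+\psi_0(x)$ with $\psi\in\HL^\beta(\R^{d_0})$ and $\psi_0$ a polynomial;
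\item $\varepsilon_i$ is independent of $X_i$, centered and sub-exponential, with a positive density $\varphi$ such that $\log\varphi$ is locally Lipschitz and $|(\log\varphi)'(e)|\le c(1+|e|)$ almost everywhere.
\end{enumerate}
\end{assumption}

For $d_0=d$, the smoothness conditions just say that $f_0$ and $\log p$ are locally H\"older. A nondegenerate Gaussian source satisfies (ii) for every $U$ and $\beta$. Gaussian, Laplace and logistic errors satisfy (iii). We write
\[
\alpha=\frac{2\beta}{2\beta+d_0}.
\]
All statements are for sufficiently large $n$. The letters $c,C$ denote positive constants, and $L$ denotes a deterministic quantity at most $C(\log n)^C$. They may change from line to line. They depend only on $d$, $\beta$, the noise law, the constants in the stated assumptions, and the constant $a$ introduced next.

\section{Deep least squares: local error analysis}\label{sec:local}

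We first define the cells on which errors are measured. They are used only in the analysis. Complete $U$ to an orthogonal matrix, round its entries to $T$ binary places, and call the result $O$. In the coordinates $Ox$, let $\Omega=[-T,T)^d$. Fix a sufficiently large constant $a$, and let $w_0$ be the largest power of two not exceeding $T^{-a}$.

Partition $\Omega$ into cubes of side $w_0$. For such a cube $B$, put $t_B=\max(1,n\sup_Bp)$, and let $w$ be the largest power of two not exceeding $w_0t_B^{-1/(2\beta+d_0)}$. Cut $B$ into boxes whose first $d_0$ sides equal $w$ and whose other sides equal $w_0$. These boxes are the \emph{cells}. For a cell $A$, let $n_A=nP(A)$ be the expected number of observations in it. Up to logarithmic factors, $1/\max(1,n_A)$ is the optimal local rate $\min\{1,(np(x))^{-\alpha}\}$.

\subsection{Estimation based on a single network}

The source estimator is any measurable choice of
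\begin{equation}\label{eq:erm}
\hat f\in\mathop{\mathrm{argmin}}_f\Big\{\sum_{i=1}^n(Y_i-f(X_i))^2+T^3|f|\Big\},
\end{equation}
where $f$ ranges over all networks. This is complexity-regularized least squares in the sense of Barron \cite{barron}. The minimum exists because there are finitely many networks of each size.

\begin{theorem}\label{thm:single}
Under Assumption \ref{ass}, every cell with $n_A\ge1$ satisfies
\[
\frac1{P(A)}\,\E\int_A(\hat f-f_0)^2\,dP\le\frac L{\sqrt{n_A}}.
\]
\end{theorem}

The source risk of $\hat f$ is at most $Ln^{-\alpha}$, while every cell has $P(A)\le Cn^{\alpha-1}$. Thus the global bound says nothing about any single cell if $2\beta\le d_0$, and for every $\beta$ it says nothing about cells with $P(A)\le n^{-\alpha}$. Theorem \ref{thm:single} is informative as soon as a cell contains polylogarithmically many observations.

\subsection{Estimation based on bagging}

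The square root in Theorem \ref{thm:single} can be removed by averaging. Keep each observation independently with probability $1/2$, and add to each retained response an independent variable uniform on $[-3T/4,3T/4]$. Minimize the criterion in \eqref{eq:erm} on these data, breaking ties by any measurable function of the perturbed subsample. Let $\bar f_M$ be the average of $M$ independent repetitions of this procedure on the same sample. Both kinds of randomization go back to Breiman \cite{b96,b00}.

\begin{theorem}\label{thm:bag}
Under Assumption \ref{ass}, every cell with $n_A\ge1$ satisfies, for all $M\ge1$,
\[
\frac1{P(A)}\,\E\int_A(\bar f_M-f_0)^2\,dP\le L\Big(\frac1{n_A}+\frac1{M\sqrt{n_A}}\Big).
\]
\end{theorem}

Neither estimator uses $\beta$, $d_0$, $U$, $p$ or $q$, and no locality is built into the networks.

\section{Error control under covariate shift}\label{sec:shift}

For $s>0$, define
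\[
\Psi_n(s)=\int\min\{1,(np(x))^{-s}\}\,q(x)\,dx .
\]
Up to scaling, this is a truncated form of the transfer function of \cite{zam}. It is finite for every pair.

\begin{theorem}\label{thm:shift}
Suppose that Assumption \ref{ass} holds and that $\log q\in\HL^{\beta'}(\R^d)$ for some $\beta'>0$. Then, for $M\ge\sqrt n$,
\[
\mathcal R^t(\hat f)\le L\,\Psi_n(\alpha/2),\qquad \mathcal R^t(\bar f_M)\le L\,\Psi_n(\alpha).
\]
\end{theorem}

The condition on $q$ restricts only its local oscillation. For example, it allows a Gaussian source and a Cauchy target, for which $r_0(X^s)$ has no moment of order greater than one.

\begin{proposition}\label{prop:lower}
In the setting of Theorem \ref{thm:shift} with $d_0=d$,
\[
\inf_{\check f}\sup_{f_0}\mathcal R^t(\check f)\ge\Psi_n(\alpha)/L .
\]
The supremum is over a H\"older ball of order $\beta$ on $\R^d$ with any fixed radius. The infimum is over all estimators based on the source sample, including those that know $p$, $q$ and $\beta$.
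\end{proposition}

Hence, for each such pair, no loss correction can improve the worst-case risk of $\bar f_M$ by more than a logarithmic factor, even if the true ratio is available. The single network is also minimax whenever $\Psi_n(\alpha/2)\le L\Psi_n(\alpha)$. This happens under severe shifts, where the risk comes mainly from the edge of the region covered by the source sample.

\section{Regression with Gaussian covariates}\label{sec:gauss}

\begin{corollary}\label{cor:gauss}
Let $X^s\sim N(0,I_d)$ and $X^t\sim N(0,\tau^2I_d)$ with $\tau\ge1$, and let the noise satisfy Assumption \ref{ass}(iii). Over the functions in Assumption \ref{ass}(i), with fixed constants and unknown $U$, the minimax target risk is
\[
n^{-\min\{\tau^{-2},\,2\beta/(2\beta+d_0)\}}
\]
up to logarithmic factors, and $\bar f_M$ attains it for $M\ge\sqrt n$. Moreover, $\mathcal R^t(\hat f)\le Ln^{-\min\{\tau^{-2},\,\beta/(2\beta+d_0)\}}$, so $\hat f$ attains it when $\tau^2\ge2+d_0/\beta$.
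\end{corollary}

For comparison, truncating the ratio at level $t$ as in \cite{xyh} gives the bound $L\{tn^{-\alpha}+Q(r_0>t)\}$, whose best value is $n^{-\alpha/\tau^2}$ up to logarithms. Take $\beta=1$ and $d_0=2$. At $\tau^2=2$, truncation gives $n^{-1/4}$, whereas $\bar f_M$ keeps the source rate $n^{-1/2}$ although the ratio has infinite variance. At $\tau^2=4$, truncation gives $n^{-1/8}$, whereas a single network achieves the optimal $n^{-1/4}$.

\section{Conclusion}\label{sec:concl}

Unweighted deep least squares has local convergence rates, and after bagging these rates are optimal. Under our assumptions, the tail of the density ratio therefore does not determine whether loss correction is needed.

Several questions remain. We have not proved that a single network is optimal under moderate shifts, and we do not know whether the square root in Theorem \ref{thm:single} is necessary. The exchange of cells uses identically distributed errors and a smooth source density. It also needs room for a few extra units, so it does not cover the fixed-width, real-weight class of \cite{xyh}. Finally, like \cite{xyh}, we analyze exact minimizers and make no claim about computing them.

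\appendix
\section{Auxiliary lemmas}

A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. Apart from one likelihood ratio, which is treated separately, all random variables below have moments bounded by powers of $n$. By the Cauchy--Schwarz inequality, a bound that holds outside an event of negligible probability may therefore be integrated at a negligible cost. We use this in particular for the event that some error $\varepsilon_i$ exceeds $T/8$ in absolute value.

The maps $O$ and $O^{-1}$ are networks of size $O(T)$. We therefore work in the coordinates $Ox$ and call them $x$ again, which multiplies densities by a constant $1+o(1)$. We write $i\in A$ for $X_i\in A$.

Put $Z_i=(X_i,e_i,\delta_i)$ with $e_i=\varepsilon_i+\xi_i$. In the \emph{plain scheme}, $\delta_i=1$ and $\xi_i=0$. In the \emph{perturbed scheme}, $\delta_i$ is a fair bit and $\xi_i$ is uniform on $[-3T/4,3T/4]$. For $\D=(Z_1,\dots,Z_N)$ with $N\in\{n,n+1\}$, define $G(e,t)=2et-t^2$ and
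\begin{equation}\label{eq:F}
F(\D)=\max_f\Big\{\sum_{i=1}^N\delta_iG\big(e_i,(f-f_0)(X_i)\big)-T^3|f|\Big\}.
\end{equation}
Thus $F=\sum_i\delta_ie_i^2-R$, where $R$ is the minimal penalized sum of squares for the retained responses $f_0(X_i)+e_i$. In either scheme, $\hat f$ denotes a maximizer and $\hat h=\hat f-f_0$.

\subsection{Geometry of the cells}

\begin{lemma}\label{lem:cells}
The density $p$ is bounded, $P(\Omega^c)$ is negligible, and $np\le1$ outside $\Omega$. On each cube of side $w_0$ in $\Omega$, $p$ varies by a factor of at most two. For a cell $A$ and $x\in A$,
\[
n_A\le Cn^\alpha,\qquad n_Aw^{2\beta}\le2w_0^d,\qquad
\frac1{L\max(1,n_A)}\le\min\{1,(np(x))^{-\alpha}\}\le Lw^{2\beta}.
\]
\end{lemma}

\begin{proof}
On a cube of side $v\le1$ within $[-u,u]^d$, the oscillation of $\log p$ is at most $Cu^Cv^{\min(\beta,1)}$. This gives the factor two for large $a$. It also shows that $p\ge p(x)/2$ on a cube of side $c(1+\|x\|_\infty)^{-C}$ around $x$. The sub-exponential tail then gives $p(x)\le C\exp(-c\|x\|_\infty)$, and the first three claims follow. The displayed bounds follow from $n_A\le2t_Bw^{d_0}w_0^{d-d_0}$, from the reverse bound with constant $1/4$ when $t_B>1$, and from the choice of $w$.
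\end{proof}

\subsection{Computations by small networks}

Call a map on $\R^d$ \emph{small} if it agrees with an unclipped network of size at most $L$ outside a set of negligible $P$-probability. We use three standard operations; the first is the bit extraction of \cite{bmm}.

\emph{Comparison.} The function $\relu(2^{3T}z)-\relu(2^{3T}z-1)$ equals $\one\{z>0\}$ unless $0<z<2^{-3T}$. Repeated comparison and subtraction gives the binary digits of $x\in\Omega$ up to $2T$ places, and the exact remainders. This fails only on a subset of $\Omega$ of volume at most $L2^{-T}$.

\emph{Arithmetic.} On bits, $\relu(z+z'-1)$ and $1-z$ are AND and NOT. Hence sums and products of $O(T)$-bit numbers are computed exactly with size $L$.

\emph{Switching.} If $\iota\in\{0,1\}$ and $|z|\le V$, then $\iota z=\relu(z-V(1-\iota))-\relu(-z-V(1-\iota))$.

Let $A\subset\Omega$ be a dyadic box with sides in $[n^{-2},1]$, the first $d_0$ of which equal $w$. Divide each side into $2^T$ equal parts, and call the resulting boxes \emph{pixels}. The indicator of $A$, the index of the pixel containing $x$, and the position of $x$ within it are small maps.

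\begin{lemma}\label{lem:small}
There are functions $\pi_A$ and $\pi_A^*$, constant on each pixel, such that on $A$
\[
|\pi_A-f_0|+|\pi_A^*-\log p|\le CT^mw^\beta .
\]
Their values and binary digits are computed exactly from the pixel index with size $L$. Here $m$ is the exponent in the local H\"older conditions on $g_0$ and $\psi$.
\end{lemma}

\begin{proof}
Replace $g_0$ and $\psi$ by their Taylor polynomials in the first $d_0$ coordinates, and keep $\psi_0$. Expand around a corner of $A$, round the coefficients to $T$ binary places, and evaluate at the corner of the pixel. The last two steps and the rounding of $U$ cause negligible errors.
\end{proof}

We will modify a network $f$ by feeding it a small map and by combining its clipped output with small maps. Only one copy of $f$ is used, so the result has size at most $|f|+L$. Comparisons are never applied to the output of $f$, so the exceptional set does not depend on $f$.

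For a cell $A$ with $n_A\ge1$, put $\eta=CT^mw^\beta$, where $C$ is large enough to cover all approximation errors below. By Lemma \ref{lem:cells}, for large $a$,
\begin{equation}\label{eq:eta}
\eta^2\le n_A\eta^2\le T^{-4}.
\end{equation}

\subsection{Global error}

The next lemma is the usual complexity regularization bound \cite{barron}.

\begin{lemma}\label{lem:global}
In either scheme, $\E\big[\sum_i\delta_i\hat h(X_i)^2+n\int\hat h^2dP\big]\le Ln^{1-\alpha}$.
\end{lemma}

\begin{proof}
Fix $f$, and let $h=f-f_0$ and $t=1/(16T^2)$. We have $|h|\le2T$, and $\E\exp(ue_1)\le\exp(u^2T^2)$ for $|u|\le1/T$. Hence, given $X_1=x$,
\[
\E\exp\big[t\{G(e_1,h(x))+h(x)^2/4\}\big]\le\exp\{-th(x)^2/2\}\le1-th(x)^2/4 .
\]
It follows that $\E\exp(tV_f)\le1$, where
\[
V_f=\sum_i\delta_i\{G(e_i,h(X_i))+h(X_i)^2/4\}+\frac N8\int h^2dP .
\]
Since $tT^3=T/16$, the count of networks gives $\sum_{|f|\le n}\exp(-tT^3|f|)\le1$. By Jensen's inequality, $\E\max_{|f|\le n}(V_f-T^3|f|)\le0$. If all responses lie in $[-T,T]$, comparison with the zero function shows that $|\hat f|\le n$. The expectation in the lemma is therefore at most $1-8\E F$.

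For any network $f^*$, we have $-\E F\le N\int(f^*-f_0)^2dP+T^3|f^*|$. Partition $\Omega$ into at most $Ln^{1-\alpha}$ dyadic boxes $A$ with $w\asymp n^{-1/(2\beta+d_0)}$ and other sides one. Let $f^*$ implement $\sum_A\pi_A\one_A$. By Lemma \ref{lem:small}, both terms are at most $Ln^{1-\alpha}$.
\end{proof}

\subsection{Adding one observation}

The following lemma recovers a fitted value at a new point from the effect of an observation there on $F$. Its bounds are linear in $D$, so they pass to conditional expectations.

\begin{lemma}\label{lem:one}
Let $D(e)=\max_{(t,c)}\{G(e,t)-c\}$, where the maximum is attained over a family of pairs with $|t|\le5K/3$ and $c\ge0$ that contains $(t^*,0)$. Put $\Theta=D(K)+D(-K)-3D(0)$. Then
\[
(t^*)^2\le C\Theta,\qquad \Big|t^*-\frac{D(K)-D(-K)}{4K}\Big|\le\frac{C\Theta}K .
\]
\end{lemma}

\begin{proof}
Let $(t_0,c_0)$ attain $D(0)$, so that $-D(0)\ge t_0^2$. The function $\varrho(e)=D(e)-D(0)-2et_0$ is nonnegative, and $\Theta\ge\varrho(K)+\varrho(-K)+t_0^2$. In particular, $\{D(K)-D(-K)\}/(4K)$ is within $\Theta/(4K)$ of $t_0$. The pair $(t^*,0)$ gives
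\[
\varrho(e)\ge(t^*-t_0)(2e-t^*-t_0).
\]
If $|t_0|\le K/6$, taking $e=\pm K$ gives $\Theta\ge K|t^*-t_0|/6$. Otherwise $\Theta\ge K^2/36$, while $|t^*-t_0|\le10K/3$. In both cases $|t^*-t_0|\le120\Theta/K$. This proves the second claim. The first follows from $(t^*)^2\le2t_0^2+(20K/3)|t^*-t_0|$.
\end{proof}

\subsection{Influence of a cell}

Let $\mathcal O_A$ be the $\sigma$-field generated by the set $\{i:X_i\in A\}$ and the triples $Z_i$ with $X_i\notin A$. Define the \emph{influence} of $A$ by $I_A=\E\,\mathrm{Var}(F\mid\mathcal O_A)$.

\begin{theorem}\label{thm:inf}
In either scheme, every cell with $n_A\ge1$ satisfies $I_A\le L$.
\end{theorem}

This is the central estimate. It is proved in Appendix \ref{app:inf}.

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:single}}

Use the plain scheme with $N=n$. Write $\hat h_i=\hat h(X_i)$, $\Gamma=\sum_{i\in A}G(\varepsilon_i,\hat h_i)$ and $b_0=\pi_A-f_0$.

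\emph{Step 1. Error at the sample points.} For fixed covariates, $F$ is convex and Lipschitz in the errors, with $\partial F/\partial\varepsilon_i=2\hat h_i$ almost everywhere. Let $\zeta(e)=-1-e(\log\varphi)'(e)$. Then $\zeta(\varepsilon_i)$ has mean zero and finite variance. Integration by parts and the Cauchy--Schwarz inequality give
\[
2\E\sum_{i\in A}\varepsilon_i\hat h_i
=\E\Big[\{F-\E(F\mid\mathcal O_A)\}\sum_{i\in A}\zeta(\varepsilon_i)\Big]
\le C\sqrt{I_An_A}\le L\sqrt{n_A}.
\]
Compare $\hat f$ with the network equal to $\pi_A$ on $A$ and to $\hat f$ elsewhere. This gives $\E\Gamma\ge\E\sum_{i\in A}G(\varepsilon_i,b_0(X_i))-L\ge-L$, by \eqref{eq:eta}. Consequently,
\begin{equation}\label{eq:in}
\E\sum_{i\in A}\hat h_i^2\le L\sqrt{n_A},\qquad \E\Gamma\le L\sqrt{n_A}.
\end{equation}

\emph{Step 2. Error between the sample points.} Let $\omega$ be the even function that linearly interpolates $z^2$ at $0,2^{-T},2^{1-T},\dots,1$ and equals one for $|z|\ge1$. It is a network of size at most $L$, and
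\[
\min(z^2,1)\le\omega(z)\le\min(2z^2+4^{-T},1).
\]
Put $\hat\omega=\omega(\hat f-\pi_A)$, and fix a rational $0<\theta\le\min(1,\E|\varepsilon_1|/2)$. Let $f^\pm$ equal $\pi_A\pm\theta\hat\omega$ on $A$ and $\hat f$ elsewhere.

Draw independent points $X_i'\sim P(\cdot\mid A)$. Form $\D^\pm$ by replacing $X_i$ with $X_i'$ for those $i\in A$ with $\pm\varepsilon_i>0$, keeping all errors. Both $\D^+$ and $\D^-$ have the law of $\D$. Denote their covariates by $X_i^\pm$. Using $f^\pm$ in \eqref{eq:F} for $\D^\pm$, and $\E F(\D^\pm)=\E F(\D)$, we obtain
\[
\E\sum_{i\in A}G\big(\varepsilon_i,(b_0\pm\theta\hat\omega)(X_i^\pm)\big)\le\E\Gamma+L .
\]
Now $G(e,b_0\pm\theta\hat\omega)\ge2eb_0-2b_0^2\pm2\theta e\hat\omega-2\theta^2\hat\omega$. The terms involving $b_0$ have total expectation at least $-2n_A\eta^2$. Adding the two inequalities gives
\[
\E\sum_{i\in A}(|\varepsilon_i|-\theta)\hat\omega(X_i')
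\le\E\sum_{i\in A}(|\varepsilon_i|+\theta)\hat\omega(X_i)+\theta^{-1}\E\Gamma+L\le L\sqrt{n_A}.
\]
The last step uses $\hat\omega\le4\hat h^2+4\eta^2+4^{-T}$ and \eqref{eq:in}.

The left side equals $\E(\bar\omega V)$, where $\bar\omega=\int\hat\omega\,dP(\cdot\mid A)\in[0,1]$ and $V=\sum_{i\in A}(|\varepsilon_i|-\theta)$. Since $\E V\ge\theta n_A$ and $\mathrm{Var}\,V\le Cn_A$, it is at least $\theta n_A\E\bar\omega-C\sqrt{n_A}$. Hence $\E\bar\omega\le L/\sqrt{n_A}$. The theorem follows from $\hat h^2\le8T^2\hat\omega+2\eta^2$ on $A$. \qed

\subsection{Proof of Theorem \ref{thm:bag}}

Use the perturbed scheme. Let $W_i=(X_i,Y_i+\xi_i)$ if $\delta_i=1$, and $W_i=\emptyset$ otherwise. The error $\hat h$ of one member of the average is a function of $W_1,\dots,W_n$. For $S\subset\{1,\dots,n\}$, put
\[
m_S(x)=\E[\hat h(x)\mid W_S],\qquad v_S(x)=\E[\hat h(x)^2\mid W_S].
\]

\emph{Step 1. Reduction to the effect of one observation.} Let $D(x,e)$ be the change in $F$ when the triple $(x,e,1)$ is added to $Z_1,\dots,Z_n$, and let $u(x,e)=\E[D(x,e)\mid W_S]$. Lemma \ref{lem:one} applies with $K=2T/3$ and $t^*=\hat h(x)$. Each network $f$ supplies the pair consisting of $(f-f_0)(x)$ and its suboptimality on $Z_1,\dots,Z_n$. Therefore
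\[
|m_S(x)|+v_S(x)\le C\max_{e\in\{0,\pm K\}}|u(x,e)| .
\]
The function $u(x,\cdot)$ is convex, so
\[
2u(x,e+t)-u(x,e+2t)\le u(x,e)\le\tfrac12\{u(x,e-t)+u(x,e+t)\}.
\]
Average over $t\in[0,T/60]$. Since $e_1$ has density at least $1/(2T)$ on $[-0.7T,0.7T]$, we get
\begin{equation}\label{eq:J}
\E\int_A(m_S^2+v_S^2)\,dP\le CJ,\qquad J=\E\big[\one\{X_{n+1}\in A\}\,u(X_{n+1},e_{n+1})^2\big].
\end{equation}

\emph{Step 2. Use of the influence bound.} Let $F$ be computed from $n+1$ triples. For each of the $k=n+1-|S|$ indices outside $S$, put
\[
\chi_i=\one\{X_i\in A\}(2\delta_i-1)\,u(X_i,e_i).
\]
Flipping $\delta_i$ shows that the $\chi_i$ are orthogonal to one another and to $\E(F\mid\mathcal O_A)$. Also $\E\chi_i^2=J$. Averaging first over $\delta_i$ and using the symmetry of $F$ in its arguments gives $\E(F\chi_i)=J/2$. By the Cauchy--Schwarz inequality, $kJ/2\le\sqrt{I_AkJ}$. Theorem \ref{thm:inf} and \eqref{eq:J} now yield
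\begin{equation}\label{eq:mv}
\E\int_A(m_S^2+v_S^2)\,dP\le\frac L{n+1-|S|}.
\end{equation}

\emph{Step 3. Averaging.} Let $\mathsf B$ map a square-integrable function $g$ of $W_1$ to $\E[g(W_1)\mid X_1,Y_1]$. If $\E g=0$, then
\[
\E(\mathsf Bg)^2=\tfrac14\mathrm{Var}\big(\E[g\mid X_1,Y_1,\delta_1=1]\big)\le\tfrac14\E[g^2\mid\delta_1=1]\le\tfrac12\E g^2 .
\]
Since $\mathsf B$ preserves constants and means, $\mathsf B^*\mathsf B\preceq(\mathsf I+\mathsf E)/2$, where $\mathsf E$ is the projection onto constants. Tensor powers preserve the order of positive operators. The $n$th tensor power of the right side is the average over $S$ of the projections $\E[\,\cdot\mid W_S]$. Thus $\bar h=\E[\hat h\mid(X_i,Y_i)_{i\le n}]$ satisfies
\[
\E\int_A\bar h^2dP\le2^{-n}\sum_S\E\int_Am_S^2\,dP\le2^{-n}\sum_S\frac L{n+1-|S|}\le\frac{2L}{n+1}.
\]
Taking $S=\emptyset$ in \eqref{eq:mv} gives $\E\int_A\hat h^2dP\le\{LP(A)/n\}^{1/2}$. The $M$ members are independent given the sample, so $\E(\bar f_M-f_0)^2\le\E\bar h^2+\E\hat h^2/M$ pointwise. Integrating over $A$ completes the proof. \qed

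\subsection{Proof of Theorem \ref{thm:shift}}

Choose $a$ so large that $q$ also varies by a factor of at most two on each cell. Then $r_0\le4Q(A)/P(A)$ on $A$. By Theorems \ref{thm:single} and \ref{thm:bag}, a cell with $n_A\ge1$ contributes at most $LQ(A)/\sqrt{n_A}$ to $\mathcal R^t(\hat f)$, and at most $LQ(A)/n_A$ to $\mathcal R^t(\bar f_M)$. On the other cells and on $\Omega^c$, bound the squared error by $4T^2$. Now sum and apply Lemma \ref{lem:cells}. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Take $O=I_d$, and choose $a$ as in the preceding proof. Let $H\ne0$ be smooth with support inside $(0,1)^d$. For signs $\sigma_A$, consider
\[
f_\sigma(x)=c\sum_A\sigma_Aw_A^\beta H\big((x-x_A)/w_A\big),
\]
where $x_A$ and $w_A$ are the lower corner and the side of the cell $A$. The supports are disjoint, so all $f_\sigma$ lie in the H\"older ball when $c$ is small.

The noise has finite Fisher information. Hence flipping $\sigma_A$ moves the law of the sample by a squared Hellinger distance of at most $Cn_Aw_A^{2\beta}=o(1)$. It moves $f_\sigma$ by at least $cw_A^{2\beta}Q(A)$ in squared $L^2(Q)$ distance. Assouad's argument \cite[Section 2.7.2]{tsybakov}, that is, the two-point bound in each cell under uniformly random signs, gives a minimax risk of at least $c\sum_Aw_A^{2\beta}Q(A)$.

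Next compare zero with a smooth function in the ball that vanishes on $[1-T,T-1]^d$ and equals $c$ outside $\Omega$. The two sample laws are at negligible total variation distance, so the minimax risk is also at least $cQ(\Omega^c)$. Lemma \ref{lem:cells} combines the two bounds into $\Psi_n(\alpha)/L$. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

With $\gamma=\tau^{-2}$, we have $q=Cp^\gamma$. The integrand of $\Psi_n(s)$ is at most $Cn^{-\min(s,\gamma)}$, and its integral outside the ball of radius $T$ is negligible. The unit ball contributes at least $cn^{-s}$, and the shell $\{1\le np\le2\}$ contributes at least $n^{-\gamma}/L$. Thus $\Psi_n(s)$ equals $n^{-\min(s,\gamma)}$ up to logarithmic factors, in every dimension. Theorem \ref{thm:shift} gives the upper bounds.

For the lower bound, reveal $U$. In both domains, the coordinates orthogonal to the rows of $U$ are independent of $UX$ and of the response. In the sample they act as independent randomization, and averaging a predictor over them under $Q$ does not increase its risk. Proposition \ref{prop:lower}, whose proof allows randomized estimators, then applies in dimension $d_0$. \qed

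\section{Proof of Theorem \ref{thm:inf}}\label{app:inf}

\emph{Step 1. A comparable box with small influence.} Let $p_0>0$ be the infimum of $p$ on $[0,1)^d$. Partition this cube into dyadic boxes $A'$ with first $d_0$ sides $w'$ and other sides $w_0$, where $w'$ is chosen so that
\[
8P(A)\le p_0\vol(A')<2^{d_0+3}P(A).
\]
Then $n^{-2}\le w'\le Cw$. The boxes disjoint from $A$ fill at least half of the unit cube. By Lemma \ref{lem:cells}, there are at least $c/P(A)\ge cn^{1-\alpha}$ of them.

Given $\mathcal O_{A'}$, the triples with $i\in A'$ are independent. Let $F^{(i)}$ be the value of $F$ after $Z_i$ is replaced by an independent draw $Z_i'$ conditioned on $X_i'\in A'$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $I_{A'}\le\E\sum_{i\in A'}(F-F^{(i)})_+^2$. Using $\hat f$ on the modified data,
\[
F-F^{(i)}\le\delta_iG(e_i,\hat h(X_i))-\delta_i'G(e_i',\hat h(X_i')).
\]
Outside an event of negligible probability, the right side is at most $4T\{\delta_i|\hat h(X_i)|+|\hat h(X_i')|\}$, and $A'$ contains at most $TnP(A')$ observations. Therefore
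\[
I_{A'}\le1+L\,\E\Big[\sum_{i\in A'}\delta_i\hat h(X_i)^2+n\int_{A'}\hat h^2dP\Big].
\]
Average over the boxes disjoint from $A$ and apply Lemma \ref{lem:global}. One of them has $I_{A'}\le L$, and we fix it.

\emph{Step 2. Construction of the exchange.} Let $\Sigma:A\to A'$ be the coordinatewise increasing affine bijection. It maps pixels to pixels. The function
\[
j(x)=\log\frac{p(\Sigma x)\vol(A')}{p(x)\vol(A)},\qquad x\in A,
\]
takes values in $[\log4,C]$. By Lemma \ref{lem:small}, it is within $CT^mw^\beta$ of a number $\sum_{k=-T}^{k_0}\iota_k2^k$. Here $k_0$ is a constant, and the bits $\iota_k$ are computed from the pixel index with size $L$. Choose rationals $\rho_k\in(0,1]$ with $O(T)$ bits and $|\log\rho_k+2^k|\le2^{-T}$. Put $\rho=\prod_k\rho_k^{\iota_k}\in[c,1]$.

On a pixel of $A$, let $\phi$ apply $\Sigma$ and then shrink the first coordinate by the factor $\rho$ towards the lower face of the image pixel. Let $A''=\phi(A)\subset A'$. Define $\phi$ on $A''$ as the inverse of this map, and as the identity elsewhere. Then $\phi$ is an involution, and
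\begin{equation}\label{eq:jac}
\Big|\log\frac{p(\phi x)\,|\det\nabla\phi(x)|}{p(x)}\Big|\le\eta\quad\text{almost everywhere on }A\cup A''.
\end{equation}
In particular, $P(A\cup A'')\le3P(A)$, and $\phi X_1$ has density at most $2p$.

The map $\phi$ is small. Multiplication by $\rho$ or by $1/\rho$ is carried out exactly by $O(T)$ switches, with the rational weights $\rho_k$ or $1/\rho_k$. Membership of a point of $A'$ in $A''$ is decided by comparing $v/\rho$ with one, where $v\in[0,1)$ is its relative first coordinate in its pixel. This comparison fails only on a set of negligible probability.

Put $s(x)=\pi_{A'}(\phi x)-\pi_A(x)$ on $A$, $s(x)=-s(\phi x)$ on $A''$, and $s=0$ elsewhere. This map is also small. The function $b=f_0+s-f_0\circ\phi$ vanishes outside $A\cup A''$ and satisfies $|b|\le\eta$. Define the involution
\[
\Phi(x,e,\delta)=(\phi x,e+b(x),\delta),
\]
and let it act on each triple of $\D$. It changes a response $y$ into $y+s(x)$.

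\emph{Step 3. The exchange nearly preserves $F$.} For a network $f$, consider $f^\Phi=f\circ\phi-s$, which has size at most $|f|+L$. Before the final clipping, its residual at $(\phi x,y+s(x))$ equals $y-f(x)$. Outside an event of negligible probability, all covariates of $\D$ and $\Phi\D$ avoid the exceptional sets, and all responses of both lie in $[-T,T]$. Clipping then cannot increase any absolute residual, so $R(\Phi\D)\le R(\D)+L$. The reverse inequality holds because $\Phi$ is an involution. Therefore
\[
|F(\Phi\D)-F(\D)|\le L+\Big|\sum_i\delta_i\{2e_ib(X_i)+b(X_i)^2\}\Big|.
\]
The $e_i$ are centered and independent of the covariates. Hence \eqref{eq:eta} gives
\begin{equation}\label{eq:inv}
\E\{F(\Phi\D)-F(\D)\}^2\le L .
\end{equation}

\emph{Step 4. The exchange nearly preserves the law of the data.} Let $\varphi_1$ be the density of $e_1$. By Assumption \ref{ass}(iii), for $|b|\le1$,
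\[
|\log\varphi_1(e+b)-\log\varphi_1(e)|\le C|b|(T+|e|).
\]
In the perturbed scheme, this follows by applying the bound to $\varphi(\cdot-\xi_1)$ and averaging over $\xi_1$. Let $\ell$ be the log likelihood ratio of the law of $\Phi Z_1$ to that of $Z_1$, evaluated at $Z_1$. With \eqref{eq:jac}, we obtain
\[
|\ell|\le C\eta(T+|\varepsilon_1|)\one\{X_1\in A\cup A''\},\qquad\E\ell\le0 .
\]
Take $t=\log n\le\sqrt T$. By \eqref{eq:eta} and the sub-exponential tail of $\varepsilon_1$,
\[
\E\exp(t\ell)\le1+t^2\,\E\{\ell^2\exp(t|\ell|)\}\le1+CT^3\eta^2P(A)\le1+1/N .
\]
The likelihood ratio $\Lambda$ of $\Phi\D$ to $\D$ therefore satisfies $\E\Lambda^t\le3$. It follows that
\[
\E\big[\Lambda^2\one\{\log\Lambda>4\}\big]\le3\exp\{-4(t-2)\}\le Cn^{-4}.
\]
So every nonnegative function $V$ with $\E V(\D)^2\le Ln^4$ satisfies
\begin{equation}\label{eq:change}
\E V(\Phi\D)=\E[\Lambda V(\D)]\le C\,\E V(\D)+L .
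\end{equation}

\emph{Step 5. Conclusion.} Write $\E(F\mid\mathcal O_{A'})=F'(\D)$. Since $\phi(A)\subset A'$, the variable $F'(\Phi\D)$ is $\mathcal O_A$-measurable. Hence, with $V=(F-F')^2$,
\[
I_A\le\E\{F(\D)-F'(\Phi\D)\}^2\le2\,\E\{F(\D)-F(\Phi\D)\}^2+2\,\E V(\Phi\D).
\]
Comparison with the zero function gives $|F|\le T^3+C\sum_i(1+e_i^2)$, so $\E V(\D)^2\le Ln^4$. Also $\E V(\D)=I_{A'}\le L$. Now \eqref{eq:inv} and \eqref{eq:change} give $I_A\le L$. \qed

\end{document}
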